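# A short proof of asymptotic normality for distributed rank regression under a corrected design condition

Claude

*Autonomous unpublished manuscript*

**Abstract** Distributed rank regression (DR²) combines local Wilcoxon estimators by a matrix-weighted average. Luan et al. (2022) state that it has the same normal limit as the full-sample estimator when the number $K$ of machines is of smaller order than the local sample size $n$. This paper gives an elementary proof, which examines each local score at $2p$ points and needs one second-moment calculation. We assume a fixed dimension $p$, errors with finite Fisher information that are independent of the covariates, centered and uniformly well-conditioned local designs, and an aggregate fourth-moment condition on the design. The last condition follows from the published assumptions when $K$ is fixed, and from $K=o(n)$ when the covariates have bounded fourth moments. It cannot be dropped: we give an example that satisfies all the published assumptions and whose limit has a nonzero mean.

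**Keywords** Massive data · Rank regression · Bahadur representation · Leave-two-out

## 1 Introduction

When a dataset is spread over many machines, the cheapest way to fit a model is to fit it locally and combine the results once. For smooth losses this one-shot strategy is well understood; see Zhang et al. (2013) and Rosenblatt and Nadler (2016). Zhu et al. (2019) introduced matrix weights for heterogeneous machines, assuming that the loss has three derivatives.

Rank regression (Jurečková, 1971; Jaeckel, 1972) is robust and efficient, but its loss is neither smooth nor additive. Luan et al. (2022) applied matrix weighting to local rank estimators. Their main result, Theorem 1, states that the combined estimator is as efficient as the global one when $K=o(n)$. To reach this range, one needs a linear approximation of each local estimator with an error of order $1/n$, together with a tail bound that can be summed over machines.

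The closest earlier results concern a single sample. Jurečková (1973) studied the second-order behavior of the Wilcoxon process with one regressor. Omelka (2007) treated several regressors by empirical process and U-process methods, and obtained the second-order distribution of the estimator. Tu et al. (2026) cover general scores. For Wilcoxon scores and fixed $p$, their remainder is $O_p(n^{-1}\log^{3/2}n)$, under sub-Gaussian covariates and further smoothness of the error density.

We prove the required bound directly, in two steps. First, convexity locates the estimator once the score is known at $2p$ points around its linear approximation. Second, although these points are random, each pair of observations can be deleted from them at little cost, after which the variance of the score is easy to bound. The proof uses no chaining, covering argument, contiguity or earlier asymptotic result on ranks. Its only limit theorem is Lyapunov's.

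The ingredients have precedents. Locating a minimizer by convexity is the method of Hjort and Pollard (1993), and the centering of the pairwise terms is the projection of Hoeffding (1948). Bounding covariances by deleting observations comes from the stability literature (Rogers and Wagner, 1978; Bousquet and Elisseeff, 2002; Feldman and Vondrák, 2018). The contribution here is their combination. The supplementary file containing the proof of Luan et al. (2022) was not available to us, and we use nothing from it.

We do not prove the published statement word for word, because it is false when $K$ grows, even for centered covariates. We prove its conclusion for centered, well-conditioned designs under one further design condition, (C2) below. We also show that (C2) cannot be relaxed from convergence to zero to boundedness.

Section 2 states the theorem and relates its conditions to the published ones. Section 3 presents the counterexample, and Section 4 concludes. The proofs are in the Appendix, where Sections A.1 and A.2 contain the whole proof of the theorem.

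## 2 Rank regression for distributed datasets

### 2.1 A brief review of the estimator

Machine $k=1,\dots,K$ holds $n_k$ observations from the model
$$Y_{ki}=X_{ki}^T\beta_0+\epsilon_{ki},\qquad X_{ki}\in\mathbb R^p,$$
where $p$ is fixed. The errors are independent of the covariates and are i.i.d. with distribution function $F$ and density $f$. Put $N=\sum_kn_k$, $n=N/K$, $w_k=n_k/N$ and $\omega=\int f^2$. Limits are taken as $N\to\infty$.

The local estimator is any measurable choice of
$$\hat\beta_k\in\arg\min_{\beta\in\mathbb R^p}\sum_{i<j}\big|Y_{ki}-Y_{kj}-(X_{ki}-X_{kj})^T\beta\big|.$$
With $H_k=\sum_iX_{ki}X_{ki}^T$ and $H=\sum_kH_k$, the distributed estimator is
$$\hat\beta^{DR^2}=H^{-1}\sum_{k=1}^KH_k\hat\beta_k .$$

Theorem 1 of Luan et al. (2022) asserts that
$$\Xi^{-1/2}\sqrt N\,(\hat\beta^{DR^2}-\beta_0)\to_dN(0,I_p),\qquad \Xi=\frac1{12\omega^2}\Big(\sum_kw_k\Sigma_k\Big)^{-1},\tag{1}$$
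where $\Sigma_k=E(X_{ki}X_{ki}^T)$. It assumes $n/\sqrt N\to\infty$ (that is, $K/n\to0$), $0<c_1\le n_k/n\le c_2$, and the following conditions.

- (A1) $H_k/n_k\to_p\Sigma_k$ for each $k$.
- (A2) $\beta_0$ lies in the interior of a compact parameter space.
- (A3) $\max_i\|X_{ki}\|/\sqrt{n_k}\to0$ for each $k$.
- (A4) $f$ has finite Fisher information.

**Remark 2.1** The formula for $\Xi$ presupposes centered covariates, because shifting the covariates leaves $\hat\beta_k$ unchanged but alters $\Sigma_k$. For example, if $K=p=1$ and $X_{1i}\sim N(1,1)$, the limiting variance is $1/(12\omega^2)$, whereas $\Xi=1/(24\omega^2)$. We therefore make the centering explicit. Condition (A2) is not needed, since the minimization is over all of $\mathbb R^p$.

### 2.2 Asymptotic normality

Let $\bar X_k=n_k^{-1}\sum_iX_{ki}$. We use the following conditions.

- (C1) The eigenvalues of all $\Sigma_k$ lie in a fixed compact subset of $(0,\infty)$, and
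$$\max_k\big(\|H_k/n_k-\Sigma_k\|+\|\bar X_k\|\big)\to_p0.$$
- (C2) $\displaystyle\Lambda_N=\sum_{k=1}^K n_k^{-2}\sum_{i=1}^{n_k}\|X_{ki}\|^4\to_p0$.
- (C3) $f$ is absolutely continuous and $I_f=\int(f')^2/f<\infty$.

Condition (C1) is (A1), made uniform in $k$, for centered and well-conditioned designs. Condition (C3) is (A4). Condition (C2) replaces both (A3) and $n/\sqrt N\to\infty$.

**Theorem 1** *Under (C1)–(C3), the limit (1) holds.*

The local sample sizes need not be of the same order, and the covariates may be deterministic or dependent. The pooled data, regarded as one machine, also satisfy (C1)–(C3) with the matrix $\sum_kw_k\Sigma_k$. Hence the global rank estimator has the same limit, which is the efficiency claim of Luan et al. (2022).

The next result returns to their setting.

**Corollary 1** *Suppose the covariates on machine $k$ are i.i.d. with mean zero and covariance $\Sigma_k$, whose eigenvalues lie in a fixed compact subset of $(0,\infty)$. Assume (A4), $c_1\le n_k/n\le c_2$ and $n/\sqrt N\to\infty$. Then (1) holds in each of the following cases.*

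*(a) $K$ is fixed, and (A1) and (A3) hold.*

*(b) $E\|X_{k1}\|^4$ is bounded uniformly in $k$ and $N$.*

*(c) All covariates are i.i.d. from one fixed law, $N$ runs through all large integers, $K\asymp n^\tau$ for some $0\le\tau<1$, and (A1) and (A3) hold uniformly in $k$.*

**Remark 2.2** Cases (a) and (c) add no moment assumption to the published ones. Case (b) allows heterogeneous machines and the whole published range $K=o(n)$, with no logarithmic loss. No case requires symmetry or moments of the errors.

## 3 A counterexample to the published statement

Conditions (A1) and (A3) do not control the bias of the local estimators, and averaging does not reduce bias. In the following example, each machine has its own fixed covariate law, which is bounded and has mean zero and variance one.

**Proposition 1** *Let $p=1$, $F(y)=\exp(-e^{-y})$ and $n_k=n=K^5$. Put $\pi_k=(k+1)^{-4}$, $\sigma_k^2=\pi_k(1-\pi_k)$ and*
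$$X_{ki}=(J_{ki}-\pi_k)/\sigma_k,$$
*where the $J_{ki}$ are independent Bernoulli$(\pi_k)$ variables. As $K\to\infty$, we have $n/\sqrt N\to\infty$, conditions (A1)–(A4) and (C1) hold, (A3) holds uniformly in $k$, and $\Lambda_N\to_p1/5$. However, $\Xi=4/3$ and*
$$\sqrt N\,(\hat\beta^{DR^2}-\beta_0)\to_dN(2/27,\,4/3).$$

Thus (1) fails under the published assumptions, even when they are read uniformly in $k$. It also fails if (C2) is weakened to $\Lambda_N=O_p(1)$.

## 4 Concluding remarks

Under (C1)–(C3), the limit law of DR² follows from a subgradient inequality, a covariance bound and Lyapunov's theorem. When $K$ grows, some condition beyond the published ones is unavoidable.

We do not claim that (C2) is necessary for every design and error law. Weaker conditions may suffice, for example when the errors are symmetric. The variable selection results of Luan et al. (2022) are not considered here.

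## Appendix: Technical proofs

### A.1 One machine

In this section $C$ denotes constants depending only on $p$ and $f$, and (C3) is assumed.

Let $G$ be the distribution function of $\epsilon_1-\epsilon_2$, with density $g(t)=\int f(y+t)f(y)\,dy$. By the Cauchy–Schwarz inequality, $\sup f\le\int|f'|\le I_f^{1/2}$. Hence $g\le I_f^{1/2}$ and $|g(t)-\omega|\le I_f|t|$. So $F$ and $G$ are Lipschitz, and
$$|G(t)-\tfrac12-\omega t|\le Ct^2.\tag{2}$$

Fix vectors $x_1,\dots,x_m\in\mathbb R^p$ with $\sum_ix_i=0$ and $\sum_ix_ix_i^T=I_p$. Define
$$\eta^2=\sum_i\|x_i\|^4,\qquad U_i=F(\epsilon_i)-\tfrac12,\qquad Z=\omega^{-1}\sum_ix_iU_i .$$
Then $\|x_i\|\le1$ and $\sum_i\|x_i\|^2=p$. The $U_i$ are independent and uniform on $[-\frac12,\frac12]$, so $\operatorname{cov}(Z)=I_p/(12\omega^2)$ and $E\|Z\|^4\le C$. For a set $A$ of indices, let $Z_A$ be $Z$ with the terms $i\in A$ deleted.

For a pair $\alpha=\{i,j\}$ with $i<j$, write
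$$x_\alpha=x_i-x_j,\qquad\epsilon_\alpha=\epsilon_i-\epsilon_j,\qquad U_\alpha=U_i-U_j,\qquad a_\alpha=\|x_i\|+\|x_j\|.$$
Since $\sum_ix_i=0$,
$$\frac1m\sum_\alpha x_\alpha x_\alpha^T=I_p,\qquad\frac1m\sum_\alpha x_\alpha U_\alpha=\omega Z.\tag{3}$$
The Cauchy–Schwarz inequality gives $\sum_i\|x_i\|^3\le\sqrt p\,\eta$ and $p^2/m\le\eta^2$. Also $m^{-1}\sum_{\alpha\ni i}a_\alpha^2\le2\|x_i\|^2+2p/m$. Therefore
$$\frac1m\sum_\alpha a_\alpha^3\le C\eta,\qquad\frac1{m^2}\sum_\alpha a_\alpha^2\le C\eta^2,\qquad\frac1{m^2}\sum_{\alpha\cap\gamma\ne\emptyset}a_\alpha^2a_\gamma^2\le C\eta^2.\tag{4}$$

The convex loss $L(b)=(2m)^{-1}\sum_\alpha|\epsilon_\alpha-x_\alpha^Tb|$ has the subgradient
$$S(b)=\frac1m\sum_\alpha x_\alpha\big(1\{\epsilon_\alpha\le x_\alpha^Tb\}-\tfrac12\big).$$

**Lemma 1** *For every nonrandom $v$ with $\|v\|\le1$,*
$$E\|S(Z+v)-\omega v\|^2\le C\eta^2.$$

*Proof* Let $e_1,\dots,e_p$ be the coordinate vectors. It suffices to bound the second moment of the positive part of $u^T\{S(Z+v)-\omega v\}$ for each $u\in\{\pm e_1,\dots,\pm e_p\}$. Put $c_\alpha=u^Tx_\alpha/m$, so that $|c_\alpha|\le a_\alpha/m$.

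*Step 1: delete each pair from its own threshold.* Define
$$t_\alpha=x_\alpha^T(Z_\alpha+v)+\operatorname{sgn}(c_\alpha)\,a_\alpha^2/\omega,\qquad \xi_\alpha(t)=1\{\epsilon_\alpha\le t\}-G(t)+U_\alpha .$$
The threshold $t_\alpha$ does not involve the two errors indexed by $\alpha$. Since $|x_\alpha^T(Z-Z_\alpha)|\le a_\alpha^2/(2\omega)$, the difference $t_\alpha-x_\alpha^T(Z+v)$ is at most $Ca_\alpha^2$ in size. It has the sign of $c_\alpha$ whenever $c_\alpha\neq0$.

Replacing each $x_\alpha^T(Z+v)$ by $t_\alpha$ can therefore only increase $u^TS(Z+v)$. With $M=\sum_\alpha c_\alpha\xi_\alpha(t_\alpha)$, the identities (3) give
$$u^T\{S(Z+v)-\omega v\}\le M+\sum_\alpha c_\alpha\big\{G(t_\alpha)-\tfrac12-\omega x_\alpha^T(Z+v)\big\}.$$
By (2) and the Lipschitz property of $G$, each expression in braces on the right is at most $Ca_\alpha^2(1+\|Z\|^2)$ in size. By (4), the last sum is at most $C\eta(1+\|Z\|^2)$ in size, so its second moment is at most $C\eta^2$. It remains to show that $EM^2\le C\eta^2$.

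*Step 2: bound the covariances.* For fixed $t$ and $i\in\alpha$,
$$|\xi_\alpha(t)|\le2,\qquad E\xi_\alpha(t)=0,\qquad\big|E\{\xi_\alpha(t)\mid\epsilon_i\}\big|\le C|t|.\tag{5}$$
Indeed, the conditional mean equals $F(\epsilon_i)-F(\epsilon_i-t)-G(t)+\frac12$ if $i$ is the smaller index of $\alpha$. It equals $F(\epsilon_i+t)-F(\epsilon_i)-G(t)+\frac12$ if $i$ is the larger one.

Take distinct pairs $\alpha$ and $\gamma$. Put $A=\alpha\cup\gamma$, and let $\mathcal F$ be generated by the errors with indices outside $A$. Define $t'_\alpha$ and $t'_\gamma$ like $t_\alpha$ and $t_\gamma$, with $Z_A$ in place of $Z_\alpha$ and $Z_\gamma$. These thresholds are $\mathcal F$-measurable, and each differs from the original by at most $\rho=a_\alpha a_\gamma/\omega$.

Hence $\Delta_\alpha=\xi_\alpha(t_\alpha)-\xi_\alpha(t'_\alpha)$ satisfies
$$|\Delta_\alpha|\le D_\alpha:=1\{|\epsilon_\alpha-t'_\alpha|\le\rho\}+C\rho,\qquad E(D_\alpha\mid\mathcal F)\le C\rho,$$
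because $g$ is bounded. The same holds for $\gamma$. Write $\kappa_{\alpha\gamma}=E\{\xi_\alpha(t_\alpha)\xi_\gamma(t_\gamma)\}$.

Suppose first that $\alpha$ and $\gamma$ are disjoint. Then $E\{\xi_\alpha(t'_\alpha)\xi_\gamma(t_\gamma)\}=0$, as we see by integrating first over the two errors indexed by $\gamma$. In the same way,
$$E\{\xi_\alpha(t_\alpha)\xi_\gamma(t'_\gamma)\}=E\{\xi_\alpha(t'_\alpha)\xi_\gamma(t'_\gamma)\}=0.$$
Thus $\kappa_{\alpha\gamma}=E(\Delta_\alpha\Delta_\gamma)$. Since $D_\alpha$ and $D_\gamma$ are independent given $\mathcal F$,
$$|\kappa_{\alpha\gamma}|\le C\rho^2\le Ca_\alpha^2a_\gamma^2.$$

Suppose next that $\alpha\cap\gamma=\{i\}$. Passing to the primed thresholds changes $\kappa_{\alpha\gamma}$ by at most $2E(D_\alpha+D_\gamma)\le C\rho$. Given $\mathcal F$ and $\epsilon_i$, the variables $\xi_\alpha(t'_\alpha)$ and $\xi_\gamma(t'_\gamma)$ are independent. We have $|t'_\alpha|\le Ca_\alpha(1+\|Z_A\|)$, likewise for $\gamma$, and $E\|Z_A\|^2\le C$. So (5) yields
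$$|\kappa_{\alpha\gamma}|\le C\rho+CE|t'_\alpha t'_\gamma|\le Ca_\alpha a_\gamma .$$

Adding the diagonal, overlapping and disjoint terms, and using (4), we obtain
$$EM^2\le\frac C{m^2}\Big\{\sum_\alpha a_\alpha^2+\sum_{\alpha\cap\gamma\ne\emptyset}a_\alpha^2a_\gamma^2+\Big(\sum_\alpha a_\alpha^3\Big)^2\Big\}\le C\eta^2.\qquad\square$$

**Lemma 2** *Let $\hat b$ minimize $L$, and put $r=\|\hat b-Z\|_\infty$. Then $P(r>3t)\le C\eta^2/t^2$ for $0<t\le1$. Consequently,*
$$P(r>3)\le C\eta^2,\qquad E\min(r,3)\le C\eta .$$

*Proof* By Lemma 1 and Markov's inequality, outside an event of probability at most $C\eta^2/t^2$ we have
$$\|S(Z+v)-\omega v\|_1\le\omega t/2$$
at all $2p$ points $v=\pm te_l$. Choose among these points one with $v^T(\hat b-Z)=tr$. The subgradient inequality gives
$$0\ge L(\hat b)-L(Z+v)\ge S(Z+v)^T(\hat b-Z-v)\ge\omega(tr-t^2)-\frac{\omega t}2(r+t).$$
The right side equals $\omega t(r-3t)/2$, so $r\le3t$. Integrating the tail bound gives
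$$E\min(r,3)\le3\int_0^1\min(1,C\eta^2/t^2)\,dt\le C\eta.\qquad\square$$

### A.2 Proof of Theorem 1

From now on, $C$ may also depend on the constants in the assumptions. The errors are independent of the covariates. By conditioning, it therefore suffices to treat nonrandom covariates that satisfy (C1) and (C2) with ordinary limits.

Let $\tilde H_k=H_k-n_k\bar X_k\bar X_k^T$. By (C1), both $H_k/n_k$ and $\tilde H_k/n_k$ equal $\Sigma_k+o(1)$, uniformly in $k$. For large $N$, Section A.1 applies to machine $k$ with
$$x_{ki}=\tilde H_k^{-1/2}(X_{ki}-\bar X_k),\qquad\hat b_k=\tilde H_k^{1/2}(\hat\beta_k-\beta_0).$$
Denote the corresponding quantities by $\eta_k$, $U_{ki}$, $Z_k$ and $r_k$. Then $\sum_k\eta_k^2\le C\Lambda_N\to0$.

With $B_k=\Xi^{-1/2}\sqrt N\,H^{-1}H_k\tilde H_k^{-1/2}$, we have
$$\Xi^{-1/2}\sqrt N\,(\hat\beta^{DR^2}-\beta_0)=\sum_kB_kZ_k+\sum_kB_k(\hat b_k-Z_k).$$
Condition (C1) gives $\|B_k\|\le C\sqrt{w_k}$ and $\sum_kB_kB_k^T\to12\omega^2I_p$.

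The first sum consists of the independent centered terms $B_kx_{ki}U_{ki}/\omega$. Its covariance tends to $I_p$, and the fourth moments of its terms add up to at most $C\sum_k\eta_k^2\to0$. By Lyapunov's theorem, it converges to $N(0,I_p)$.

The second sum has norm at most $C\sum_k\sqrt{w_k}\,r_k$. Lemma 2 and the Cauchy–Schwarz inequality give
$$P\Big(\max_kr_k>3\Big)\le C\sum_k\eta_k^2\to0,\qquad E\sum_k\sqrt{w_k}\min(r_k,3)\le C\Big(\sum_k\eta_k^2\Big)^{1/2}\to0.$$
So the second sum tends to zero in probability, and (1) follows. $\square$

### A.3 Proof of Corollary 1

We check (C1) and (C2). In all three cases, Chebyshev's inequality gives
$$P\Big(\max_k\|\bar X_k\|>\delta\Big)\le CK/(n\delta^2)\to0.$$
In cases (a) and (c), the rest of (C1) is assumed.

(a) By (A1) and (A3),
$$\Lambda_N\le\sum_k\Big(\max_i\|X_{ki}\|^2/n_k\Big)\operatorname{tr}(H_k/n_k)\to_p0.$$

(b) Chebyshev's inequality gives $P(\max_k\|H_k/n_k-\Sigma_k\|>\delta)\le CK/(n\delta^2)\to0$. Also $E\Lambda_N\le CK/n\to0$.

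(c) Let $X$ have the common law. The uniform version of (A3) gives $P(\max_{k,i}\|X_{ki}\|>\sqrt n)\to0$, and hence $NP(\|X\|>\sqrt n)\to0$. Since $N\asymp n^{1+\tau}$ runs through all large integers, $P(\|X\|>y)=o(y^{-2-2\tau})$ as $y\to\infty$. Therefore
$$E\min(\|X\|^4,n^2)=\int_0^{\sqrt n}4y^3P(\|X\|>y)\,dy=o(n^{1-\tau}).$$
With probability tending to one, $\Lambda_N\le Cn^{-2}\sum_{k,i}\min(\|X_{ki}\|^4,n^2)$. The right side has mean $o(Nn^{-1-\tau})=o(1)$. $\square$

### A.4 Proof of Proposition 1

*The assumptions.* We have $n/\sqrt N=K^2$, $\Sigma_k=1$ and $I_f=1$, and (A2) holds for any compact interval centered at $\beta_0$. Since $f=-F\log F$,
$$\omega=-\int_0^1u\log u\,du=\frac14,\qquad\operatorname{cov}\{F(\epsilon),f(\epsilon)\}=\frac19-\frac18=-\frac1{72}.$$
In particular, $\Xi=4/3$. Also $Ef'(\epsilon)=\int f'f=0$, and $f$, $f'$, $f''$ are bounded.

Let $s_k=\sum_iJ_{ki}$. Because $n\pi_k\ge K/16$, Chernoff's bound and a union bound give $\max_k|s_k/(n\pi_k)-1|\to_p0$. We condition on the covariates and treat this as an ordinary limit. Uniformly in $k$,
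$$\frac{H_k}n=(1-\pi_k)\frac{s_k}{n\pi_k}+\pi_k\frac{n-s_k}{n(1-\pi_k)}\to1,\qquad\bar X_k\to0,\qquad\max_i\frac{|X_{ki}|}{\sqrt n}\le\frac4{\sqrt K}.$$
Moreover,
$$\Lambda_N=\{1+o(1)\}\sum_k\frac{(1-\pi_k)^2}{n\pi_k}+O(K/n)\to\frac15.$$

*The local estimators.* Each covariate takes only two values. Hence $\hat\beta_k-\beta_0=\sigma_k\hat\theta_k$, where $\hat\theta_k$ is a median of the differences $\epsilon_{ki}-\epsilon_{kj}$ with $J_{ki}=1$ and $J_{kj}=0$. It follows that
$$\sqrt N\,(\hat\beta^{DR^2}-\beta_0)=K^{-1/2}\sum_k\lambda_k\sqrt{s_k}\,\hat\theta_k,\tag{6}$$
where $\lambda_k=K(H_k/H)\,\sigma_k\sqrt{n/s_k}=\sqrt{1-\pi_k}+o(1)$, uniformly in $k$.

Let $V_k$, $W_k$ and $T_k$ be the averages of $F(\epsilon_{ki})-\frac12$, $f(\epsilon_{ki})-\omega$ and $f'(\epsilon_{ki})$ over the $s_k$ indices with $J_{ki}=1$. Let $\hat F_k$ be the empirical distribution function of the other errors on machine $k$, and put $\delta=n^{-1/2}\log n$.

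We use two standard bounds.

- An average of $s$ independent centered variables bounded by $B$ exceeds $t$ in size with probability at most $2e^{-st^2/(2B^2)}$ (Hoeffding, 1963).
- An empirical distribution function of $s$ i.i.d. observations has uniform error above $t$ with probability at most $2e^{-2st^2}$ (Massart, 1990).

For large $K$ we have $s_k\ge K/32$ and $n-s_k\ge n/2$. So, with probability tending to one, simultaneously for all $k$,
$$|V_k|,\,|W_k|,\,|T_k|\le s_k^{-2/5},\qquad\|\hat F_k-F\|_\infty\le\delta .$$

On this event, consider the proportion of differences that are at least $\theta$, minus $\frac12$. For $|\theta|\le6s_k^{-2/5}$, Taylor's formula shows that this quantity is
$$\frac1{s_k}\sum_{i:J_{ki}=1}\hat F_k(\epsilon_{ki}-\theta)-\frac12=V_k-(\omega+W_k)\theta+O(s_k^{-6/5}+\delta),$$
uniformly in $k$ and $\theta$. It is nonincreasing in $\theta$, and $\delta=o(s_k^{-2/5})$. It therefore passes from positive to negative within $O(s_k^{-6/5}+\delta)$ of $V_k/(\omega+W_k)$. Thus
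$$\hat\theta_k=\frac{V_k}\omega-\frac{V_kW_k}{\omega^2}+O(s_k^{-6/5}+\delta).\tag{7}$$
In particular, $\hat\beta_k\to_p\beta_0$ uniformly in $k$, so restricting the minimization to the parameter space of (A2) would not change the limit.

*The limit.* Insert (7) in (6). The remainders contribute
$$O(K^{-1/5})+O\Big(K^{-1/2}\log n\sum_k\sqrt{\pi_k}\Big)=o(1).$$
The linear terms converge to $N(0,4/3)$ by Lyapunov's theorem, since $K^{-1}\sum_k\lambda_k^2\to1$.

The products $V_kW_k$ are independent across $k$, with mean $-1/(72s_k)$ and second moment at most $C/s_k^2$. Their contribution therefore has variance at most $CK^{-1}\sum_ks_k^{-1}\to0$. Its mean is
$$\frac29K^{-1/2}\sum_k\lambda_ks_k^{-1/2}=\frac29K^{-3}\sum_k(k+1)^2+o(1)\to\frac2{27}.$$
Hence (6) converges to $N(2/27,4/3)$. $\square$

## References

Bousquet, O., Elisseeff, A. (2002). Stability and generalization. *Journal of Machine Learning Research, 2,* 499–526.

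Feldman, V., Vondrák, J. (2018). Generalization bounds for uniformly stable algorithms. *Advances in Neural Information Processing Systems, 31.*

Hjort, N. L., Pollard, D. (1993). Asymptotics for minimisers of convex processes. Technical report, arXiv:1107.3806.

Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *The Annals of Mathematical Statistics, 19,* 293–325.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association, 58,* 13–30.

Jaeckel, L. A. (1972). Estimating regression coefficients by minimizing the dispersion of the residuals. *The Annals of Mathematical Statistics, 43,* 1449–1458.

Jurečková, J. (1971). Nonparametric estimate of regression coefficients. *The Annals of Mathematical Statistics, 42,* 1328–1338.

Jurečková, J. (1973). Central limit theorem for Wilcoxon rank statistics process. *The Annals of Statistics, 1,* 1046–1060.

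Luan, J., Wang, H., Wang, K., Zhang, B. (2022). Robust distributed estimation and variable selection for massive datasets via rank regression. *Annals of the Institute of Statistical Mathematics, 74,* 435–450.

Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *The Annals of Probability, 18,* 1269–1283.

Omelka, M. (2007). Second-order linearity of Wilcoxon statistics. *Annals of the Institute of Statistical Mathematics, 59,* 385–402.

Rogers, W. H., Wagner, T. J. (1978). A finite sample distribution-free performance bound for local discrimination rules. *The Annals of Statistics, 6,* 506–514.

Rosenblatt, J., Nadler, B. (2016). On the optimality of averaging in distributed statistical learning. *Information and Inference, 5,* 379–404.

Tu, J., Wu, S., Zhang, Y., Zhou, W.-X. (2026). Generalized rank regression. arXiv:2605.23318.

Zhang, Y., Duchi, J., Wainwright, M. (2013). Communication-efficient algorithms for statistical optimization. *Journal of Machine Learning Research, 14,* 3321–3363.

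Zhu, X., Li, F., Wang, H. (2019). Least squares approximation for a distributed system. arXiv:1908.04904.
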